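\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Mv}{\mathbf{M}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\est}[1]{\hat{\mu}^{(#1)}}

\title{A Short Proof That Unlabeled Data Enhances\\ In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transformer with chain-of-thought (CoT) prompting can run an expectation-maximization (EM) iteration on a prompt containing $N$ labeled and $M$ unlabeled samples from a Gaussian mixture. The main theorem of \citet{liu2026} bounds the squared error of the resulting class means by $O(\log(1/\epsilon)/(N+M^{1/4}))$, with probability $1-\epsilon$. We give a short proof of the stronger bound $O(\log(1/\epsilon)/(N+M))$. The proof linearizes the sample update at the true means, so it needs only the Fisher information identity, the concentration of four fixed averages, and one deterministic induction. It requires the means to be distinct rather than well separated, and it allows attention to fall on earlier CoT steps. For $N>M$ we use a smaller step size and an arbitrary finite number of steps. We show that a qualification of this kind is necessary: no positive step-size parameters give the original bound at all large times unless $N=O(M)$.
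\end{abstract}

\section{Introduction}

Transformers can learn a task from examples placed in the prompt, an ability known as in-context learning (ICL) \citep{brown2020}. Labels for these examples are often scarce. \citet{liu2026} therefore proposed \emph{augmented ICL}, in which unlabeled inputs are added to the prompt. Their transformer estimates the class means from the $N$ labeled samples and refines them by gradient EM on the $M$ unlabeled samples, one iteration per chain-of-thought (CoT) step. Their main result, the Class Mean Estimation Error theorem, says that the error decreases with $M$.

The original proof compares each CoT step with a gradient step on the population likelihood. It bounds the population Hessian through Gaussian tail estimates, which need well-separated means. It also applies concentration at each iterate, although the iterates depend on the samples being averaged. The usual remedy for this dependence is a uniform concentration bound, which lengthens the proof. This leads to the question:

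\begin{center}
\emph{Can the whole CoT trajectory be controlled by examining the data at the true means alone?}
\end{center}

We show that it can. Our contributions are the following.

\begin{itemize}[leftmargin=*]\itemsep=0pt
\item \textbf{A Short Proof.} The update is a linear contraction, given by the Fisher information, plus a small remainder. Probability enters once, through four averages that do not involve the iterates. We need no estimate of the overlap between classes, no covering argument and no sample splitting. The only results quoted are Bernstein's inequality and Gaussian concentration.

\item \textbf{A Stronger Bound.} The denominator $N+M^{1/4}$ improves to $N+M$, for any distinct means. The parameter $\beta$ that discounts earlier CoT steps may be a finite constant, whereas the original proof passes to $\beta=\infty$.

\item \textbf{The Range of Validity.} Read literally, the original statement allows $N\to\infty$ with $M$ fixed. We prove that it fails there, because the recursion eventually forgets the labeled estimate. Our theorem covers $N>M$ by damping the step size.
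\end{itemize}

\section{Related Works}

\paragraph{ICL with Unlabeled Data.}
The model, the transformer and the theorem studied here are due to \citet{liu2026}. We keep their plan of a labeled initialization, a Taylor expansion and an induction, but we expand the sample update instead of the population gradient. \citet{li2025} analyze semi-supervised ICL with linear attention and two classes. \citet{lutz2026} extract a mean-shift recursion from trained transformers and observe that it benefits from unlabeled inputs. We know of no other proof of the theorem of Liu and Yang.

\paragraph{Finite-Sample Analysis of EM.}
Following \citet{balakrishnan2017}, many analyses first prove that population EM contracts and then transfer this to the sample. For separated Gaussian mixtures, the transfer is made by uniform concentration \citep{yan2017,zhao2020,segol2021} or by sample splitting \citep{kwon2020}. These works already reach squared error $1/M$, up to logarithms, for updates that depend on the last iterate only. They also give large basins of attraction and explicit dependence on the dimension. Our constants, like those of \citet{liu2026}, depend on the mixture in an unspecified way.

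\paragraph{Likelihood Expansions.}
Our route is the older one. Expanding the sample score at the true parameter, with a dominated third derivative, is the method of \citet{cramer1946}. Local convergence of EM from positive definite Fisher information goes back to \citet{peters1978} and \citet{redner1984}; see \citet{wu2016} for a finite-sample analysis. The tail comparison in Lemma~\ref{lem:fisher} is the standard identifiability argument \citep{teicher1963,yakowitz1968}, and inductions for step sizes of order $1/t$ go back to \citet{chung1954}. What we add is a pointwise bound on the attention paid to earlier CoT steps (Lemma~\ref{lem:memory}), which lets these tools apply to the transformer, and the lower bound in Proposition~\ref{prop:lower}.

\section{Preliminaries}

\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean norm and the associated operator norms, $e_i$ for the $i$-th unit vector, and $[n]=\{1,\dots,n\}$. The matrix $\Mv\in\Rb^{d\times C}$ of class means is identified with the stacked vector $\mu=(\mu_1,\dots,\mu_C)$, and likewise for estimates, so that $\|\hat\Mv^{(t)}-\Mv\|_F=\|\est{t}-\mu\|$. A \emph{constant} depends only on $d$, $C$, $\mu$ and the noise level $\sigma$. The notation $a\lesssim b$ means that $a$ is at most a constant times $b$.

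\subsection{Augmented In-context Learning}

Fix pairwise distinct means $\mu_1,\dots,\mu_C\in\Rb^d$. Draw independently
\[
y_j\sim\mathrm{Uniform}\{e_1,\dots,e_C\},\qquad z_j\sim\mathcal N(0,I_d),\qquad j\in[N+M],
\]
and set $x_j=\Mv y_j+\sigma z_j$. The prompt contains every $x_j$, together with the labels $y_j$ for $j\le N$. All probabilities are for fixed $\Mv$.

\subsection{Chain-of-Thought Prompting for Augmented ICL}

The transformer of \citet{liu2026} has parameters $\alpha$, $T'$ and $\beta$. It starts from $\est{0}=0$ and, with step size $\eta_t=\alpha/(T'+t)$, outputs
\begin{align}
\est{t+1}_i&=\est{t}_i+\frac{\eta_t}{M}\sum_{j=N+1}^{N+M}p_{ij}^{(t)}\bigl(x_j-\est{t}_i\bigr)
+\mathbf 1_{\{t=0\}}\frac CN\sum_{j=1}^N(e_i^\top y_j)\,x_j,\label{eq:update}\\
p_{ij}^{(t)}&=\frac{\sum_{\tau=0}^t\exp\bigl(\beta\tau-\|x_j-\est{\tau}_i\|^2/2\sigma^2\bigr)}
{\sum_{\tau=0}^t\sum_{k=1}^C\exp\bigl(\beta\tau-\|x_j-\est{\tau}_k\|^2/2\sigma^2\bigr)}.\label{eq:weights}
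\end{align}
We also allow $\beta=\infty$, which keeps only the terms with $\tau=t$. The predicted label $\hat y_j$ is that of the estimated mean nearest to $x_j$.

This recursion is the hypothesis of their theorem and of ours. For completeness we condense their implementation, keeping their convention that an MLP may realize any token-wise map. The CoT token $(i,\tau)$ stores $e_i$, $\est{\tau}_i$, $\|\est{\tau}_i\|^2$ and $\tau$. In a softmax head, an unlabeled token $j$ gives it the score $(2\langle x_j,\est{\tau}_i\rangle-\|\est{\tau}_i\|^2)/2\sigma^2+\beta\tau$ and reads the value $e_i$, while data tokens have value zero. The output is a positive multiple of $(p_{ij}^{(t)})_i$, which an MLP normalizes on unlabeled tokens and erases elsewhere. Linear heads with scores $p_{ij}^{(t)}$ and $e_i^\top y_j$ then deliver $\sum_jp_{ij}^{(t)}(x_j,1)$ and $\sum_{j\le N}(e_i^\top y_j)x_j$ to token $(i,t)$. A last MLP evaluates \eqref{eq:update} and forms token $(i,t+1)$.

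\section{Class Mean Estimation with CoT Prompting}

In this section we state the error bound and determine where it can hold. The theorem of \citet[Section~4]{liu2026} asserts that, for suitable constants, if $N\gtrsim\log(1/\epsilon)$, $M$ exceeds both a constant and $\log^2(1/\epsilon)$, and $t\ge\max\{M^{1/4},T'\}$, then
\begin{equation}\label{eq:original}
\|\hat\Mv^{(t)}-\Mv\|_F^2\le c\,\frac{\log(1/\epsilon)}{N+M^{1/4}}\qquad\text{with probability at least }1-\epsilon .
\end{equation}
We prove the following.

\begin{theorem}[Class Mean Estimation Error]\label{thm:main}
There are positive constants $\alpha_0,T',\beta_0,c$ with the following property. Let $\beta\in[\beta_0,\infty]$, $\epsilon\in(0,1/2]$, $N\ge c\log(1/\epsilon)$ and $M\ge\max\{c,\log^2(1/\epsilon)\}$. With probability at least $1-\epsilon$, the bound
\[
\|\hat\Mv^{(t)}-\Mv\|_F^2\le c\,\frac{\log(1/\epsilon)}{N+M}
\]
holds
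\begin{enumerate}[label=\textup{(\alph*)}]\itemsep=0pt
\item for all $t\ge M^{1/4}$ simultaneously, if $N\le M$ and $\alpha=\alpha_0$;
\item for all $t\in[T]$ simultaneously, if $N>M$ and $0\le\alpha\le 1/(T\sqrt N)$, where the number $T$ of CoT steps is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
In \textbf{Step 1}, we show that the Fisher information $F$ at $\mu$ is positive definite and that four fixed averages concentrate. The rest is deterministic. In \textbf{Step 2}, we write the update direction as $-F(\est{t}-\mu)$ plus a remainder. In \textbf{Step 3}, an induction bounds the error by a constant times $\sqrt{\log(1/\epsilon)/M}+t^{-2}$, which gives (a). In case (b), the iterates stay close to the labeled estimate. Appendix~\ref{app:main} contains the full proof.
\end{proof}

The theorem gives a bound on the prediction error.

\begin{corollary}[Label Prediction Error Bound]\label{cor:label}
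Let $\mathcal R^*$ be the error of the Bayes classifier that knows $\Mv$. In either case of Theorem~\ref{thm:main}, every unlabeled sample $j$ satisfies
\[
\Pb[\hat y_j\ne y_j]-\mathcal R^*\lesssim\epsilon+\sqrt{\log(1/\epsilon)/(N+M)} .
\]
\end{corollary}

The next result explains why the theorem has two cases. It is not used to prove the theorem.

\begin{proposition}[The Labels Are Eventually Forgotten]\label{prop:lower}
For each $\epsilon\in(0,1)$ there are $c_0,M_0>0$, depending only on $\epsilon$ and the mixture, such that for all $M\ge M_0$, $N\ge1$, $\alpha,T'>0$ and $\beta\in(0,\infty]$,
\[
\liminf_{t\to\infty}\ \Pb\bigl[\|\hat\Mv^{(t)}-\Mv\|_F^2\le c_0/M\bigr]<1-\epsilon .
\]
\end{proposition}

\begin{remark}[The range of $N$]
By Proposition~\ref{prop:lower}, \eqref{eq:original} fails for infinitely many $t$ once $M\ge M_0$ and $N\ge(c/c_0)M\log(1/\epsilon)$. This is so even if $\alpha$, $T'$ and $\beta$ are tuned to $N$ and $M$. At a fixed confidence level, the original statement can therefore hold only for $N=O(M)$. The proof of (a) covers that whole range, since it bounds the squared error by a constant times $\log(1/\epsilon)/M$ without using $N\le M$. The original proof works inside this range: it takes $M=(t+T')^4$ and $N$ proportional to $T'\log(1/\epsilon)$, which forces $N\lesssim M^{3/4}$.
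\end{remark}

\begin{remark}[The other hypotheses]
Distinct means and an upper bound on $\epsilon$ do not appear in the original statement, but its proof assumes that the means are far apart and that $\epsilon$ is small. The means are almost surely distinct under any prior with a density. Neither proof treats coinciding means. Our $1/2$ can be replaced by any fixed number below $1$.
\end{remark}

\section{Conclusion}

We gave a short proof that unlabeled data improves the class mean estimates in augmented ICL, by linearizing the CoT update at the true means. The argument yields the rate $\log(1/\epsilon)/(N+M)$ for any distinct means and a finite $\beta$. When labeled samples far outnumber unlabeled ones, the EM steps must be damped and their number limited, since the recursion uses the labels only once.

\newpage
\appendix
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

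\section{Proof of the Error Bounds}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Dividing the data, the means and the iterates by $\sigma$, we may assume $\sigma=1$. Put
\[
\ell=\log(1/\epsilon),\qquad \delta=\sqrt{\ell/M}\le M^{-1/4},\qquad r_t=\|\est{t}-\mu\| .
\]
In this notation, we must show that $r_t\lesssim\delta$ in case (a) and that $r_t\lesssim\sqrt{\ell/N}$ in case (b).

Let $\varphi$ be the standard Gaussian density. For $\theta=(\theta_1,\dots,\theta_C)$, define the mixture density, the class posterior and the score by
\[
f_\theta(x)=\frac1C\sum_{i=1}^C\varphi(x-\theta_i),\qquad
p_i(x;\theta)=\frac{\varphi(x-\theta_i)}{Cf_\theta(x)},\qquad
s(x;\theta)=\nabla\log f_\theta(x)=\bigl(p_i(x;\theta)(x-\theta_i)\bigr)_{i\in[C]} .
\]
All derivatives are taken in $\theta$. Let $B$ be the closed ball of radius $R=1+\|\mu\|$ around $\mu$, which contains $\est{0}=0$, and let $w=w(x)=1+\|x\|$. Since $0\le p_i\le1$ and $\nabla_{\theta_k}p_i=p_i(\mathbf 1_{\{i=k\}}-p_k)(x-\theta_k)$, each differentiation costs at most one factor of $w$. Thus, for all $x$ and all $\theta\in B$,
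\begin{equation}\label{eq:deriv}
\|\nabla p_i\|\lesssim w,\qquad \|s\|\lesssim w,\qquad \|\nabla s\|\lesssim w^2,\qquad \|\nabla^2s\|\lesssim w^3 .
\end{equation}
A bar denotes an average over the unlabeled samples, as in $\bar s(\theta)=\frac1M\sum_{j>N}s(x_j;\theta)$. We write \eqref{eq:update} as $\est{t+1}=\est{t}+\eta_tg_t+\mathbf 1_{\{t=0\}}\tilde\mu$, where
\[
g_t=\Bigl(\frac1M\sum_{j>N}p_{ij}^{(t)}\bigl(x_j-\est{t}_i\bigr)\Bigr)_{i\in[C]},\qquad
\tilde\mu=\Bigl(\frac CN\sum_{j\le N}(e_i^\top y_j)x_j\Bigr)_{i\in[C]} .
\]

\medskip\noindent\textbf{Step 1: We control four averages at the true means.}

\begin{lemma}[Fisher information]\label{lem:fisher}
Let $x\sim f_\mu$ and $F=\Eb[s(x;\mu)s(x;\mu)^\top]$. Then $\Eb\,s(x;\mu)=0$, $\Eb\,\nabla s(x;\mu)=-F$, and $F$ is positive definite.
\end{lemma}

\begin{proof}
We have $s=\nabla f/f$ and $\nabla s=\nabla^2f/f-ss^\top$, and the derivatives of $\varphi$ integrate to zero. This gives the two identities. For $v=(v_1,\dots,v_C)\ne0$, the continuous function $\langle v,s(x;\mu)\rangle$ has the same sign as
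\[
\sum_{i:\,v_i\ne0}\langle v_i,x-\mu_i\rangle\,e^{\langle x,\mu_i\rangle-\|\mu_i\|^2/2}.
\]
Choose $\xi\in\Rb^d$ orthogonal to none of the nonzero $v_i$ and to none of the $\mu_i-\mu_k$ with $i\ne k$. As $x\to\infty$ along the ray through $\xi$, the term with the largest $\langle\xi,\mu_i\rangle$ dominates. So the function is not identically zero, and $v^\top Fv>0$.
\end{proof}

We claim that, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:event}
\|\tilde\mu-\mu\|\lesssim\sqrt{\ell/N},\qquad \|\bar s(\mu)\|\lesssim\delta,\qquad
\|\nabla\bar s(\mu)+F\|\lesssim\delta,\qquad \overline{w^4}\lesssim1 .
\end{equation}
Take $u=\ell+\log(7d^2C^2)\lesssim\ell$. Every entry of $\tilde\mu$, $\bar s(\mu)$ and $\nabla\bar s(\mu)$ is an average of i.i.d.\ variables of size $O(w^2)$, which are sub-exponential. The expectations are $\mu$, $0$ and $-F$. Since $\ell\lesssim\min\{N,M\}$, Bernstein's inequality (Lemma~\ref{lem:bernstein}) gives the first three bounds.

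Next, $(\sum_{j>N}\|z_j\|^4)^{1/4}$ is a $1$-Lipschitz function of the noise, and its mean is $O(M^{1/4})$ by Jensen's inequality. By Gaussian concentration (Lemma~\ref{lem:gauss}), it exceeds its mean by at most $\sqrt{2u}\lesssim M^{1/4}$. As $w(x_j)\le R+\|z_j\|$, the fourth bound follows. The total failure probability is at most $7d^2C^2e^{-u}=\epsilon$.

From now on we fix a prompt satisfying \eqref{eq:event}.

\medskip\noindent\textbf{Step 2: We linearize the CoT update.}

If $\beta=\infty$, then $g_t=\bar s(\est{t})$. The next lemma bounds the difference for finite $\beta$.

\begin{lemma}[Attention to earlier steps]\label{lem:memory}
For any prompt and any $\beta>0$, if $\est{0},\dots,\est{t}\in B$, then
\[
\|g_t-\bar s(\est{t})\|\lesssim\frac{\overline{w^4}}{\beta^2}\,m_t,\qquad\text{where}\quad
m_t=\sum_{\tau=0}^{t-1}\frac{\|\est{t}-\est{\tau}\|}{(t-\tau)^2}.
\]
\end{lemma}

\begin{proof}
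Fix $x=x_j$. By \eqref{eq:weights}, $p_{ij}^{(t)}=\sum_{\tau\le t}q_\tau\,p_i(x;\est{\tau})$, where $q$ is the probability vector with $q_\tau\propto e^{\beta\tau}f_{\est{\tau}}(x)$. Since $\|s\|\lesssim w$, the value $\log f_\theta(x)$ varies over $B$ by at most $Kw$, for a constant $K\ge2$. Comparing $q_\tau$ with $q_t\le1$ gives, for $\tau<t$,
\[
q_\tau\le\min\bigl\{1,\,e^{Kw-\beta(t-\tau)}\bigr\}\le\Bigl(\frac{Kw}{\beta(t-\tau)}\Bigr)^2 .
\]
The second inequality is trivial if $\beta(t-\tau)\le Kw$, and otherwise holds because $a^2e^{-a}$ decreases for $a\ge2$. Using $\|\nabla p_i\|\lesssim w$, we get $|p_{ij}^{(t)}-p_i(x;\est{t})|\lesssim w^3m_t/\beta^2$. Multiply by $\|x-\est{t}_i\|\lesssim w$ and average over $j$.
\end{proof}

By Taylor's theorem and \eqref{eq:deriv}, every $\theta\in B$ satisfies
\[
\|\bar s(\theta)-\bar s(\mu)-\nabla\bar s(\mu)(\theta-\mu)\|\lesssim\overline{w^3}\,\|\theta-\mu\|^2 .
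\]
Combine this with Lemma~\ref{lem:memory} and \eqref{eq:event}, using $w\ge1$ and $\delta\|\theta-\mu\|\le R\delta$. We obtain a constant $A\ge\|F\|$, independent of $\alpha$, $T'$ and $\beta$, such that whenever $\est{0},\dots,\est{t}\in B$,
\begin{equation}\label{eq:linear}
\|g_t+F(\est{t}-\mu)\|\le A\bigl(\delta+r_t^2+m_t/\beta^2\bigr).
\end{equation}
Under the same condition, $\|g_\tau\|\lesssim\bar w\lesssim1$ for $\tau\le t$. Since $\est{t+1}=\tilde\mu+\sum_{\tau\le t}\eta_\tau g_\tau$, we may enlarge $A$ so that also
\begin{equation}\label{eq:drift}
r_{t+1}\le A\Bigl(\sqrt{\ell/N}+\sum_{\tau=0}^t\eta_\tau\Bigr).
\end{equation}

\medskip\noindent\textbf{Step 3: We conclude by induction.}

Let $2\lambda>0$ be the smallest eigenvalue of $F$, and set
\[
\rho=\frac{\lambda}{4A}\le\frac18,\qquad \alpha_0=\frac2\lambda,\qquad
T'=\frac{2A\alpha_0}{\rho}\ge1,\qquad \beta_0^2=\frac{20AR}{\lambda\rho}.
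\]
Take $c$ large enough that $A\sqrt{\ell/N}\le\rho/2$ and $A\delta/\lambda\le\rho$.

\smallskip\emph{Case (a).} Define, for $t\ge0$,
\[
b_t=\frac{A\delta}{\lambda}+\rho\Bigl(\frac{T'+1}{T'+t}\Bigr)^2 .
\]
We show that $r_t\le b_t$ for all $t\ge1$. By \eqref{eq:drift}, $r_1\le\rho\le b_1$. Suppose that $r_\tau\le b_\tau$ for $1\le\tau\le t$. These $b_\tau$ are at most $2\rho$, so $\est{0},\dots,\est{t}\in B$ and $Ar_t^2\le\lambda b_t/2$.

To bound $m_t$, sum the inequality
\[
\frac1{(T'+\tau)^2(t-\tau)^2}\le\frac2{(T'+t)^2}\Bigl(\frac1{(T'+\tau)^2}+\frac1{(t-\tau)^2}\Bigr)
\]
over $0\le\tau<t$. As $\sum_{k\ge1}k^{-2}\le2$, this yields $\sum_{\tau<t}b_\tau/(t-\tau)^2\le8b_t$. Since $r_0\le R$ and $b_0\ge\rho$, we have $r_\tau\le(R/\rho)b_\tau$ for all $0\le\tau\le t$. Hence
\[
m_t\le\sum_{\tau<t}\frac{r_t+r_\tau}{(t-\tau)^2}\le\frac{10R}{\rho}\,b_t,
\qquad\text{so}\qquad \frac{Am_t}{\beta^2}\le\frac{\lambda b_t}{2}.
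\]
Also $\eta_t\|F\|\le A\alpha_0/T'\le1$, so $\|I-\eta_tF\|=1-2\lambda\eta_t$. Now \eqref{eq:linear} gives
\[
r_{t+1}\le(1-2\lambda\eta_t)b_t+\eta_t(A\delta+\lambda b_t)
=\frac{A\delta}{\lambda}+\Bigl(1-\frac2{T'+t}\Bigr)\rho\Bigl(\frac{T'+1}{T'+t}\Bigr)^2\le b_{t+1},
\]
where the last step uses $1-2/n\le n^2/(n+1)^2$ with $n=T'+t$. This closes the induction. For $t\ge M^{1/4}$ we conclude that $r_t\lesssim\delta+M^{-1/2}\lesssim\delta$.

\smallskip\emph{Case (b).} Here $\sum_{\tau<T}\eta_\tau\le T\alpha\le N^{-1/2}$. For $t<T$, the right side of \eqref{eq:drift} is therefore at most $3A\sqrt{\ell/N}\le1$. So each of the first $T$ iterates in turn lies in $B$ and satisfies $r_t\le3A\sqrt{\ell/N}$. \qed

\begin{remark}
\citet{liu2026} take $\beta=\infty$ and $T'$ proportional to $N/\ell$ in their proof. Step~3 covers this tuning too. When $\beta=\infty$, the induction works for any smaller $\rho$ with $r_1\le\rho$, and \eqref{eq:drift} allows $\rho^2\lesssim1/T'$. It then gives $r_t^2\lesssim\ell/M+1/(T'+t)$, which implies \eqref{eq:original} for $N\lesssim M$.
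\end{remark}

\subsection{Proof of Corollary~\ref{cor:label}}

Given the prompt, the class of $x_j$ has distribution $(p_i)_i=(p_i(x_j;\mu))_i$. Let $i$ be the Bayes prediction and $k$ the prediction from $\est{t}$. The excess risk equals $\Eb[p_i-p_k]$. The triangle inequality gives $0\le\|x_j-\mu_k\|-\|x_j-\mu_i\|\le2r_t$, so
\[
p_i-p_k\le\log\frac{p_i}{p_k}=\frac{\|x_j-\mu_k\|^2-\|x_j-\mu_i\|^2}{2}\lesssim r_t\,w(x_j).
\]
Use this bound on the event of Theorem~\ref{thm:main}, use $p_i-p_k\le1$ off that event, and take expectations. \qed

\section{Proof of Proposition~\ref{prop:lower}}

We keep the notation of Appendix~\ref{app:main}, but do not assume \eqref{eq:event}.

\medskip\noindent\textbf{Step 1: Most iterates are nearly stationary for the unlabeled likelihood.}
Fix any prompt. In this step only, $O(\cdot)$ may depend on the prompt and on $\alpha,T',\beta$. Once $t\ge1$ and $\eta_t\le1$, each $\est{t+1}_i$ is a convex combination of $\est{t}_i$ and the data. So the iterates are bounded and the steps have length $O(1/t)$. Treating $\tau\ge t/2$ and $\tau<t/2$ separately, we get $\|\est{t}-\est{\tau}\|=O((t-\tau)/t)$, and hence $m_t=O(t^{-1}\log t)$.

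The proof of Lemma~\ref{lem:memory} applies to any ball, with a constant depending on the ball. It gives $g_t=\bar s(\est{t})+O(t^{-1}\log t)$. The smooth function $L(\theta)=\overline{\log f_\theta}$ has gradient $\bar s$, so
\[
L(\est{t+1})-L(\est{t})=\eta_t\|\bar s(\est{t})\|^2+O(t^{-2}\log t).
\]
Summing shows that $\sum_t\eta_t\|\bar s(\est{t})\|^2<\infty$, whereas $\sum_t\eta_t=\infty$. For each $\gamma>0$, the $\eta$-weighted fraction of the times $t\le n$ at which $\|\bar s(\est{t})\|>\gamma$ therefore tends to zero as $n\to\infty$. This holds for every prompt, so bounded convergence gives
\begin{equation}\label{eq:stationary}
\liminf_{t\to\infty}\ \Pb\bigl[\|\bar s(\est{t})\|>\gamma\bigr]=0 .
\end{equation}

\medskip\noindent\textbf{Step 2: Nearly stationary points are rarely very close to $\mu$.}
Let $\gamma=\sqrt{c_0/M}$ with $c_0\le1$. If $r_t\le\gamma$ and $\|\bar s(\est{t})\|\le\gamma$, then \eqref{eq:deriv} gives $\|\bar s(\mu)\|\le K'\,\overline{w^2}\,\gamma$ for a constant $K'$. By \eqref{eq:stationary},
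\[
\liminf_{t\to\infty}\Pb[r_t\le\gamma]\le\Pb\bigl[\sqrt M\,\|\bar s(\mu)\|\le K'\sqrt{c_0}\;\overline{w^2}\bigr].
\]
The right side does not involve $N$, $\alpha$, $T'$ or $\beta$. By Lemma~\ref{lem:fisher}, the central limit theorem and the law of large numbers, it converges as $M\to\infty$ to $\Pb[\|Z\|\le K'\sqrt{c_0}\,\Eb w^2]$, where $Z\sim\mathcal N(0,F)$. This limit is below $1-\epsilon$ for small $c_0$. \qed

\section{Auxiliary Lemmas}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $Y_1,\dots,Y_n$ be i.i.d.\ real random variables with $\Eb\exp(|Y_1|/a)\le2$. For every $u>0$, with probability at least $1-2e^{-u}$,
\[
\Bigl|\frac1n\sum_{j=1}^nY_j-\Eb Y_1\Bigr|\le c_*\,a\Bigl(\sqrt{\frac un}+\frac un\Bigr),
\]
where $c_*$ is universal \citep[Section~2.8]{vershynin2018}.
\end{lemma}

\begin{lemma}[Gaussian concentration]\label{lem:gauss}
Let $Z$ be a standard Gaussian vector and let $h$ be $1$-Lipschitz. For every $u>0$, we have $\Pb[h(Z)>\Eb h(Z)+\sqrt{2u}]\le e^{-u}$ \citep[Theorem~5.6]{boucheron2013}.
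\end{lemma}

\end{document}
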